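# A short proof of the orders of approximation of Sobolev classes by polynomials and ridge functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Konovalov, Leviatan and Maiorov found the orders of best approximation of the Sobolev class $W_p^r(\mathbb B^d)$, and of its radial subclass, by polynomials in $L_q$ when $r>d(1/p-1/q)$, and by sums of ridge functions in $L_2$ when $d>1$ and $r>d(1/p-1/2)$. We give a short proof of both theorems in these full ranges. The hard step, a comparison of ridge and polynomial approximation of radial functions in $L_2$, was originally quoted from a separate paper. We prove it, with explicit constants, by applying Plancherel's theorem to a single test function.

*Keywords:* Ridge functions; Radial functions; Sobolev classes; Polynomial approximation; Duality

## 1. Introduction and the main results

Let $\mathbb B=\mathbb B^d$ be the open unit ball of $\mathbb R^d$, let $\mathbb S$ be its boundary, and put $I:=(-1,1)$. We write $\|\cdot\|_q$ for the norm of $L_q(\mathbb B)$. Given $r\in\mathbb N$ and $1\le p\le\infty$, the Sobolev class $W_p^r$ consists of the real functions $x$ on $\mathbb B$ whose weak derivatives satisfy

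$$\sum_{|k|=r}\|D^kx\|_p\le1 .$$

Its radial members, those for which $x(t)$ depends only on $|t|$, form the class $W_p^{\circ,r}$.

We approximate from the space $\mathcal P_n$ of polynomials of total degree at most $n$ and, if $d>1$, from the set $\mathcal R_{n,q}$ of sums of $n$ ridge functions

$$R(t)=\sum_{j=1}^n\varphi_j(a_j\cdot t),\qquad a_j\in\mathbb S,\quad \varphi_j\in L_q(I).$$

For a function $x$, a class $W$ and an approximating set $M$, put

$$E(x,M)_q:=\inf_{z\in M}\|x-z\|_q,\qquad E(W,M)_q:=\sup_{x\in W}E(x,M)_q .$$

Finally, $\mathcal H_m$ is the space of real homogeneous polynomials of degree $m$ on $\mathbb R^d$, and

$$N_m:=\dim\mathcal H_m=\binom{m+d-1}{d-1}.$$

Our aim is a simple and complete proof of the two theorems of Konovalov, Leviatan and Maiorov [5] on these quantities.

Oskolkov [10] discovered that in $L_2$ on the disc, ridge functions approximate a radial function essentially no better than polynomials do. His method combines Chebyshev–Fourier expansions with lower bounds for quadrature formulas. This comparison was extended to all $d>1$ in [4], and it is quoted in [5, Lemma 5] as the link between the two theorems. These radial lower bounds have since been applied to neural networks [9,14].

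A different line of work began with Maiorov [8], who proved that $E(W_2^r,\mathcal R_{n,2})_2$ has order $n^{-r/(d-1)}$; see [3] for other norms and for the later history. Those arguments concern the full class and the exponent $r/(d-1)$. They give neither the radial statement nor the sharp exponent for $p<2$ in Theorem 2 below. For radial functions under Gaussian measure, a lower bound that requires control of the norms of the profiles $\varphi_j$ was recently obtained in [1].

Below, $c$ and $c_0$ are positive constants depending at most on $d,r,p,q$, and $c$ may change at each occurrence. The sign $\asymp$ denotes two-sided estimates with such constants. We prove the lower estimates for all $n\ge1$ and the upper ones for $n\ge n_0(d,r)$. A threshold is unavoidable: since $\mathcal P_{r-1}\subset W_p^r$, the deviations can be infinite for small $n$. Any finite deviations with $n<n_0$ are absorbed in the constants.

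The following are the results of [5].

**Theorem 1.** *If $d,r\in\mathbb N$, $1\le p,q\le\infty$ and $r>d(1/p-1/q)$, then*

$$E(W_p^{\circ,r},\mathcal P_n)_q\asymp E(W_p^r,\mathcal P_n)_q\asymp n^{-r+d(1/p-1/q)_+}.$$

**Theorem 2.** *If $d,r\in\mathbb N$, $d>1$, $1\le p\le\infty$ and $r>d(1/p-1/2)$, then*

$$E(W_p^{\circ,r},\mathcal R_{n,2})_2\asymp E(W_p^r,\mathcal R_{n,2})_2\asymp n^{-\frac{r-d(1/p-1/2)_+}{d-1}}.$$

**Corollary 3.** *If $d,r\in\mathbb N$, $d>1$ and $2<q\le p\le\infty$, then*

$$E(W_p^{\circ,r},\mathcal R_{n,q})_q\asymp E(W_p^r,\mathcal R_{n,q})_q\asymp n^{-r/(d-1)}.$$

The main simplification is a direct proof that, for $d>1$, $n<N_m$ and every radial $x\in L_2(\mathbb B)$,

$$E(x,\mathcal R_{n,2})_2\ \ge\ \sqrt{1-\frac n{N_m}}\;E(x,\mathcal P_{2m-1})_2 .\tag{1.1}$$

Given $n$ directions, we write down a differential operator of order $2m$ that annihilates all ridge functions in those directions, yet acts on radial functions much as $\Delta^m$ does. No expansion in orthogonal polynomials and no quadrature theory is needed.

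The proof of Theorem 1 also becomes shorter. One difference inequality replaces both the Remez inequality and the count of sign changes used in [5], and the upper bound requires neither Jackson's theorem nor Nikol'skii's inequality. Beyond basic Fourier analysis and the mean value property, we quote only Poincaré's inequality, the Sobolev extension theorem and Bernstein's inequality for trigonometric polynomials.

Several ingredients have precedents. The relation between ridge functions and homogeneous polynomials vanishing at their directions is classical, as is Lemma 5; see [7,11]. Eldan and Shamir [2] exploited the fact that the spectrum of a ridge sum lies on finitely many lines, while that of a radial function is spread over spheres. A second-order test for ridge sums on the cube, involving the Laplacian of a test function, appears in [16]. The factor $1-n/N$ is familiar from the quadrature bounds based on Vybíral's variant of the Schur product theorem [6,13], and Lemma 6 may be viewed as an explicit fooling function for such a bound. For Theorem 1 we use the classical devices of Bernstein's inverse argument and band-limited approximation. Oscillating functions of the form $\sin(\lambda|t|^2)$ are also used in [1].

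## 2. Auxiliary lemmas

The first lemma will give all the lower bounds in Theorem 1. With $e_1:=(1,0,\dots,0)$, put

$$\delta_\lambda x(t):=x(t+e_1/\lambda)-x(t-e_1/\lambda).$$

**Lemma 4.** *Let $d,n\in\mathbb N$, $1\le q\le\infty$ and $\lambda\ge4$. Every $x\in L_q(\mathbb B)$ satisfies*

$$\|\delta_\lambda x\|_{L_q(\frac14\mathbb B)}\le 2E(x,\mathcal P_n)_q+\frac{cn}{\lambda}\|x\|_q .$$

**Proof.** Let $P$ first be a univariate polynomial of degree at most $n$. Then $T(\theta):=P(\cos\theta)\sin\theta$ is a trigonometric polynomial of order at most $n+1$. Bernstein's inequality [15, Ch. X, §3] and the substitution $s=\cos\theta$ give

$$\|T'\|_{L_q(-\pi,\pi)}\le(n+1)\|T\|_{L_q(-\pi,\pi)}\le2(n+1)\|P\|_{L_q(I)} .$$

Using the identity $P'(\cos\theta)\sin^2\theta=P(\cos\theta)\cos\theta-T'(\theta)$ on $[\pi/3,2\pi/3]$, we obtain

$$\|P'\|_{L_q(\frac12I)}\le cn\|P\|_{L_q(I)}.$$

A chord of $\mathbb B$ that meets $\frac12\mathbb B$ has length at least $\sqrt3$, and the intersection lies in its middle half. Applying the last estimate on these chords in the direction $e_1$, and then Fubini's theorem (or a supremum, if $q=\infty$), we get

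$$\|\partial_1P\|_{L_q(\frac12\mathbb B)}\le cn\|P\|_q,\qquad P\in\mathcal P_n .$$

Now let $P\in\mathcal P_n$ be a best approximant to $x$, so that $\|P\|_q\le2\|x\|_q$. In $L_q(\frac14\mathbb B)$, the norm of $\delta_\lambda(x-P)$ is at most $2E(x,\mathcal P_n)_q$, and the norm of

$$\delta_\lambda P=\int_{-1/\lambda}^{1/\lambda}\partial_1P(\cdot+se_1)\,ds$$

is at most $cn\lambda^{-1}\|x\|_q$. Adding the two bounds proves the lemma. □

In the rest of this section, $d>1$ and $m,n\in\mathbb N$.

**Lemma 5.** *For $1\le q\le\infty$ we have $\mathcal P_m\subset\mathcal R_{N_m,q}$.*

**Proof.** The powers $(a\cdot t)^m$, $a\in\mathbb S$, span $\mathcal H_m$. Indeed, if a linear functional $L$ annihilates them, then $\sum_{|k|=m}\frac{m!}{k!}L(t^k)a^k$ vanishes identically in $a$, so $L=0$. Choose a basis $(a_j\cdot t)^m$, $1\le j\le N_m$. The sums $\sum_j\varphi_j(a_j\cdot t)$ with polynomial $\varphi_j$ form a linear space that contains $\mathcal H_m$ and is closed under partial differentiation. It therefore contains $\mathcal P_m$. □

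The next two lemmas supply the test function for (1.1). Let $\sigma$ be the surface measure on $\mathbb S$, normalized to have mass one.

**Lemma 6.** *Let $a_1,\dots,a_n\in\mathbb S$, where $n<N_m$. There is $K\in\mathcal H_{2m}$ such that*

$$K(a_1)=\dots=K(a_n)=0,\qquad 0\le K\le1\ \text{ on }\mathbb S,\qquad \int_{\mathbb S}K\,d\sigma=1-\frac n{N_m}.$$

**Proof.** Write $N=N_m$ and give $\mathcal H_m$ the inner product of $L_2(\sigma)$. Vanishing at $a_1,\dots,a_n$ imposes at most $n$ linear conditions. So there is an orthonormal basis $Q_1,\dots,Q_N$ whose first $N-n$ elements vanish at all these points.

The sum $Q_1^2+\dots+Q_N^2$ is the same for every orthonormal basis, and hence is rotation invariant. It is thus constant on $\mathbb S$, and integration shows that the constant is $N$. Take

$$K:=\frac1N\left(Q_1^2+\dots+Q_{N-n}^2\right).\qquad\square$$

**Lemma 7.** *Let $h\in L_1(\mathbb R^d)$ be radial, vanish outside $\mathbb B$, and satisfy $\int h(t)|t|^{2j}dt=0$ for $0\le j<m$. Then $h=\Delta^mg$, as distributions on $\mathbb R^d$, for some $g\in L_1(\mathbb R^d)$ that vanishes outside $\mathbb B$.*

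**Proof.** Let $\Phi$ be the usual radial fundamental solution of the Laplacian. The potential $u:=\Phi*h$ is radial and locally integrable, and $\Delta u=h$. If $|t|>1$, then $\Phi(t-\cdot)$ is harmonic in $\mathbb B$, so the mean value property gives $u(t)=\Phi(t)\int h=0$. This settles the case $m=1$. Since $u$ has compact support, for $1\le j<m$ we also have

$$2j(2j+d-2)\int u\,|t|^{2j-2}dt=\int u\,\Delta\big(|t|^{2j}\big)\,dt=\int h\,|t|^{2j}dt=0 .$$

Thus $u$ satisfies the hypotheses with $m-1$ in place of $m$, and induction applies. □

**Lemma 8.** *If $n<N_m$, then (1.1) holds for every radial $x\in L_2(\mathbb B)$.*

**Proof.** Fix $R\in\mathcal R_{n,2}$, with directions $a_1,\dots,a_n$. Take $K$ from Lemma 6 and put $\kappa:=1-n/N_m$. The orthogonal projection $P$ of $x$ onto $\mathcal P_{2m-1}$ is radial, by uniqueness. Extend $h:=x-P$ by zero to $\mathbb R^d$, write $h=\Delta^mg$ by Lemma 7, and set

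$$y:=K(D)g,\qquad D=(\partial_1,\dots,\partial_d).$$

The distribution $y$ is supported in $\overline{\mathbb B}$, and by homogeneity its Fourier transform is

$$\widehat y(\xi)=K(\xi/|\xi|)\,\widehat h(\xi).$$

In particular $y\in L_2$. Since $\widehat h$ is radial, Plancherel's theorem in polar coordinates gives

$$\langle h,y\rangle=\|h\|_2^2\int_{\mathbb S}K\,d\sigma=\kappa\|h\|_2^2,\qquad 
\|y\|_2^2=\|h\|_2^2\int_{\mathbb S}K^2d\sigma\le\kappa\|h\|_2^2, \tag{2.1}$$

where $\langle\cdot,\cdot\rangle$ is the inner product of $L_2(\mathbb B)$.

For every polynomial $F$ we have $\langle F,y\rangle=\int g\,K(D)F$. Now $K(D)P=0$ because $\deg P<2m$, and for a univariate polynomial $\varphi$,

$$K(D)\big[\varphi(a_j\cdot t)\big]=K(a_j)\,\varphi^{(2m)}(a_j\cdot t)=0 .$$

Polynomials are dense in $L_2(I)$, and $\varphi\mapsto\varphi(a_j\cdot t)$ is bounded from $L_2(I)$ to $L_2(\mathbb B)$. Hence $y$ is orthogonal to both $P$ and $R$. By (2.1),

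$$\kappa\|h\|_2^2=\langle x-P,y\rangle=\langle x-R,y\rangle\le\sqrt\kappa\,\|h\|_2\,\|x-R\|_2 .$$

As $\|h\|_2=E(x,\mathcal P_{2m-1})_2$ and $R$ is arbitrary, (1.1) follows. □

## 3. Proofs

Put $\rho:=r-d(1/p-1/q)_+$, which is positive under our assumptions. Because $W_p^{\circ,r}\subset W_p^r$, we need upper bounds only for the full class and lower bounds only for the radial one.

**Proof of Theorem 1.** We begin with the upper bound, for $n\ge\max\{1,r-1\}$. By Hölder's inequality we may assume that $p\le q$.

Let $x\in W_p^r$. Poincaré's inequality gives $P_0\in\mathcal P_{r-1}$ with $\sum_{|k|\le r}\|D^k(x-P_0)\|_p\le c$. By the extension theorem [12, Ch. VI, Theorem 5] and multiplication by a cutoff, $x-P_0$ extends to a function $f$ that vanishes outside $2\mathbb B$ and satisfies

$$\sum_{|k|\le r}\|D^kf\|_{L_p(\mathbb R^d)}\le c .$$

It suffices to approximate $f$ on $\mathbb B$.

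We use the convention $\widehat f(\xi)=\int f(t)e^{-it\cdot\xi}dt$. Fix $\psi$ with $\widehat\psi\in C_0^\infty(\mathbb B)$ and $\widehat\psi=1$ near the origin. Define Schwartz functions $\eta_1,\dots,\eta_d$ by

$$\widehat\eta_j(\xi):=\frac{(-i\xi_j)^r}{\xi_1^{2r}+\dots+\xi_d^{2r}}\left(\widehat\psi(\xi/2)-\widehat\psi(\xi)\right);$$

note that the last factor vanishes near the origin. For $\lambda>0$ put $\psi_\lambda(t):=\lambda^d\psi(\lambda t)$, and define $\eta_{j,\lambda}$ in the same way. Comparing Fourier transforms shows that

$$f*\psi_{2\lambda}-f*\psi_\lambda=\lambda^{-r}\sum_{j=1}^d(\partial_j^rf)*\eta_{j,\lambda}.$$

If $1/s=1-1/p+1/q$, then $\|\eta_{j,\lambda}\|_{L_s(\mathbb R^d)}\le c\lambda^{d(1/p-1/q)}$. By Young's inequality, the right-hand side therefore has $L_q$ norm at most $c\lambda^{-\rho}$. Sum over $\lambda,2\lambda,4\lambda,\dots$. Since $f*\psi_\mu\to f$ in $L_1$ as $\mu\to\infty$, this yields

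$$\|f-f*\psi_\lambda\|_q\le c\lambda^{-\rho}.\tag{3.1}$$

Take $\lambda=n/3$. In the formula

$$f*\psi_\lambda(t)=(2\pi)^{-d}\int_{|\xi|\le\lambda}\widehat f(\xi)\,\widehat\psi(\xi/\lambda)\,e^{it\cdot\xi}\,d\xi ,$$

replace the exponential by $\sum_{l<n}(it\cdot\xi)^l/l!$. For $t\in\mathbb B$ this changes it by at most $\lambda^n/n!\le(e/3)^n$. As $|\widehat f|\le c$, we obtain a polynomial $P$ of degree less than $n$ with

$$\|f*\psi_\lambda-P\|_\infty\le cn^d(e/3)^n\le cn^{-\rho}.$$

Together with (3.1), this gives $\|x-P_0-\operatorname{Re}P\|_q\le cn^{-\rho}$, which is the upper bound.

For the lower bound we exhibit, for every $\lambda\ge4$, a smooth radial function $x_\lambda$ with

$$\|x_\lambda\|_q\le c,\qquad \|\delta_\lambda x_\lambda\|_{L_q(\frac14\mathbb B)}\ge c_0,\qquad \sum_{|k|=r}\|D^kx_\lambda\|_p\le c\lambda^{\rho}.\tag{3.2}$$

If $p\le q$, take $x_\lambda(t):=\lambda^{d/q}G(\lambda t)$, where $G(t):=e^{-|t|^2}$. All three estimates follow by a change of variables, the second with $c_0=\|\delta_1G\|_q>0$.

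If $q<p$, then $\rho=r$. The function $z(t):=e^{i\lambda|t|^2}$ satisfies

$$|z|=1,\qquad |\delta_\lambda z(t)|=2|\sin 2t_1|,\qquad |D^kz|\le c\lambda^r\ \text{ on }\mathbb B\quad(|k|=r).$$

So (3.2) holds for at least one of $\operatorname{Re}z$ and $\operatorname{Im}z$.

In both cases Lemma 4 gives $2E(x_\lambda,\mathcal P_n)_q\ge c_0-cn/\lambda$. Choose $\lambda=An$, with a constant $A\ge4$ so large that the right-hand side is at least $c_0/2$. By (3.2), $x_\lambda/(c\lambda^\rho)$ belongs to $W_p^{\circ,r}$, and hence

$$E(W_p^{\circ,r},\mathcal P_n)_q\ge cn^{-\rho}.\qquad\square$$

**Proof of Theorem 2.** Here $q=2$, and we use $N_m\asymp m^{d-1}$. For $n\ge N_r$, let $m$ be the largest integer with $N_m\le n$. Lemma 5 and Theorem 1 give

$$E(W_p^r,\mathcal R_{n,2})_2\le E(W_p^r,\mathcal P_m)_2\le cm^{-\rho}\le cn^{-\rho/(d-1)} .$$

For $n\ge1$, let instead $m$ be the smallest positive integer with $N_m\ge2n$. Lemma 8 and Theorem 1 give

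$$E(W_p^{\circ,r},\mathcal R_{n,2})_2\ge\frac1{\sqrt2}\,E(W_p^{\circ,r},\mathcal P_{2m-1})_2\ge cm^{-\rho}\ge cn^{-\rho/(d-1)} .\qquad\square$$

**Proof of Corollary 3.** The upper bound follows from Lemma 5 and Theorem 1 as above. The lower bound follows from Theorem 2, since $\mathcal R_{n,q}\subset\mathcal R_{n,2}$ and $\|\cdot\|_2\le c\|\cdot\|_q$. □
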